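# On Accelerated Contractive Inner Solvers for Finite-Sum Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Hypergradient estimators that differentiate an inner solver, or subtract two of its paths, owe their guarantees to the solver being a contraction. For an average of $m$ smooth strongly convex losses with condition number $\kappa$, gradient descent spends $m\kappa$ component gradients per constant factor of contraction. Stochastic gradient descent contracts sooner but has an error floor, and momentum destroys contraction.

We give a deterministic incremental method that fixes the minimizer and is a global $\epsilon$-contraction after $O((\kappa+m\sqrt\kappa)\log(1/\epsilon))$ component gradients, for every shuffling of the data. When $m\ge\sqrt\kappa$, it therefore combines the pass complexity of Nesterov's method with the stability of gradient descent. Its unrolled Jacobian is bounded, is Lipschitz, and converges globally at the accelerated rate. Without strong convexity, $K$ passes over $n\ge K$ samples give error $O(1/K^2)$ and uniform stability $O(K^2/n)$, with no logarithmic factors. We also prove that $\kappa+m\sqrt\kappa$ is optimal among oblivious methods, including randomized ones. In this class, any substantially faster variance-reduced method has a large Lipschitz constant.

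## 1 Introduction

Many problems in meta-learning and hyperparameter optimization are bilevel problems with a finite-sum inner objective:

$$
\min_{x\in\mathbb R^p}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^d}\ \frac1m\sum_{i=1}^mG_i(x,y). \tag{1}
$$

The expensive part of $\nabla\Phi$ is the response Jacobian $\mathcal J_*=\partial y^*/\partial x$. Iterative differentiation (ITD) replaces it by the Jacobian of a solver's output. The Hessian-free methods PZOBO and PZOBO-S of Sow, Ji and Liang [1] run the solver at two nearby values of $x$, on the same samples, and subtract the results. Both approaches need the solver's output to be a regular function of $x$.

The analysis in [1] shows that the Jacobian of gradient descent (GD) is bounded and Lipschitz uniformly in the number of steps, and uses its convergence to $\mathcal J_*$. All three facts come from contraction of the gradient step. The price is $m\kappa\log(1/\epsilon)$ component gradients. Stochastic gradient descent (SGD) also contracts along every sample path, but with a constant step it does not converge to $y^*$. This causes the error floor of PZOBO-S. Nesterov's method needs only $\sqrt\kappa\log(1/\epsilon)$ passes, but momentum can separate nearby trajectories exponentially fast [2].

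This leaves a basic question: *how many component gradients does it take to build a contraction whose fixed point is the minimizer?* We determine the answer for oblivious methods, whose sampling rule and coefficients do not depend on the instance.

- **An accelerated contraction.** We propose the contractive incremental gradient method (CIG). It is a global $\epsilon$-contraction with fixed point $y^*$ after $O((\kappa+m\sqrt\kappa)\log(1/\epsilon))$ component gradients (Theorem 1). This improves on GD by the factor $\min\{m,\sqrt\kappa\}$. To our knowledge, no method using only gradients was previously known to be both accelerated and contractive on this class.

- **Accelerated differentiation and stability.** CIG has the Jacobian bound of GD, at most twice its Jacobian smoothness bound, and global linear convergence of the Jacobian at the accelerated rate (Theorem 2). For convex empirical risk minimization it attains the accelerated rate and the matching uniform stability without logarithmic losses (Theorem 3).

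- **A matching lower bound.** Every oblivious method that halves the error in expectation, and has expected Lipschitz constant $O(1)$, needs $\Omega(\kappa+m\sqrt\kappa)$ component gradients (Theorem 4). Randomization does not help, although it lowers the cost of plain minimization to order $m+\sqrt{m\kappa}$. Full-batch oblivious methods need $\Omega(m\kappa)$.

### 1.1 Related Work

**Differentiating through solvers.** The global rates for ITD in [3, 4] rest on a contractive inner map, which gives $\kappa\log(1/\epsilon)$ passes for general strongly convex objectives. Accelerated rates for derivatives are known asymptotically [5] and for quadratics [6]. The initial growth of the Jacobian error, called the curse of unrolling, is studied in [6, 7]. Derivatives of SGD are analyzed in [1, 8]. Implicit differentiation can be accelerated because it never differentiates the solver [9]. Our subject is the solver's own input–output map.

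**Stability of accelerated methods.** GD and SGD are stable because their steps are nonexpansive [10]. Nesterov's method has uniform stability $O(K^2/n)$ on quadratics [11], but is exponentially unstable on general smooth convex functions [2]. Attia and Koren [12] and Zhang et al. [13] restore stability by solving a regularized problem to an accuracy below the size of the perturbation. This costs a logarithm of that size and gives no Lipschitz bound. Removing the logarithm is posed as an open problem in [12].

**Incremental methods.** SVRG [14] and Katyusha [15] use randomness to beat full-batch minimization. Deterministic algorithms cannot beat $m\sqrt\kappa\log(1/\epsilon)$ [16], and the cyclic method DIAG [17] improves on GD by a constant factor. Like DIAG, CIG stores one vector per component. Peaceman–Rachford splitting contracts at a $\sqrt\kappa$ rate, but needs proximal oracles [18].

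**Techniques.** Our weights follow Nesterov's estimate-sequence rule [19], with an added cap. Recursive minimization of an indefinite quadratic is the principle behind $H^\infty$ filtering [20]. The lower bound uses an oblivious model in the style of [21], multipliers as in performance estimation and integral quadratic constraints [22, 23], and the idea from [2] of prescribing Hessians along a trajectory. Its contraction bound for $m=1$ is related to the optimality of GD under sector constraints [24].

## 2 Proposed Algorithm

### 2.1 Hypergradients Through a Solver

The hypergradient is $\nabla\Phi=\nabla_xf+\mathcal J_*^\top\nabla_yf$, evaluated at $(x,y^*(x))$. Let $Y(x)$ be a solver's output and $\mathcal J(x)$ its Jacobian. The ITD estimator and the path-difference estimator of [1] are

$$
\widehat\nabla_{\rm ITD}=\nabla_xf+\mathcal J(x)^\top\nabla_yf,\qquad
\widehat\nabla_{\rm PD}=\nabla_xf+\Big\langle\frac{Y(x+\nu u)-Y(x)}{\nu},\nabla_yf\Big\rangle u. \tag{2}
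$$

Here $\nu>0$, $u\sim\mathcal N(0,I_p)$, and the gradients of $f$ are taken at $(x,Y(x))$.

### 2.2 An Indefinite Estimate Sequence

Suppose each $G_i(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth. Put

$$
T_i(y)=y-\tfrac1L\nabla_yG_i(x,y),\qquad \gamma=\mu/L,\qquad q=1-\gamma .
$$

Each $T_i$ is $q$-Lipschitz. A bar will denote an average over the $m$ components.

We treat the vectors $c_i^*=T_i(y^*)$ as the unknowns. They satisfy $\bar c^*=y^*$. A query $v_t=T_{i_t}(y_{t-1})$ reveals the inequality $\|v_t-c^*_{i_t}\|^2\le q\|y_{t-1}-\bar c^*\|^2$. We add these inequalities with weights $w_t>0$ and define, for $c\in(\mathbb R^d)^m$,

$$
\Psi_t(c)=\|y_0-\bar c\|^2+\sum_{s\le t}w_s\Big(\|v_s-c_{i_s}\|^2-q\|y_{s-1}-\bar c\|^2\Big). \tag{3}
$$

The next iterate is the value of $\bar c$ at a minimizer of $\Psi_t$.

Let $W_i$ be the weight given to component $i$ so far. The negative terms of (3) remove curvature $qS_t$ in $\bar c$, and the positive terms in the sum supply curvature $H_t$, where

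$$
S_t=\sum_iW_i,\qquad H_t=\frac{m^2}{\sum_iW_i^{-1}}.
$$

We set $H_t=0$ if some $W_i=0$. The two quantities are the arithmetic and harmonic means of the numbers $mW_i$. Their gap is *second order* in the imbalance of the weights. A margin of $\gamma$ therefore lets the weights grow by a factor of about $1+\sqrt\gamma$ per pass, which is the source of the acceleration.

### 2.3 Proposed Inner Solver

Set $A_0=0$ and $A_k=A_{k-1}+a_k$, where $a_k$ is the largest number satisfying

$$
2a_k^2\le A_k(1+\gamma A_{k-1}),\qquad 2a_k\le m(1+\gamma A_{k-1}). \tag{4}
$$

Each step of pass $k$ has weight $w_t=a_k/m$. During that pass, $W_i=A_k/m$ for components already visited and $W_i=A_{k-1}/m$ for the others.

> **Algorithm 1: Contractive Incremental Gradient (CIG)**
>
> **Input:** maps $T_1,\dots,T_m$, parameter $\gamma\in[0,1)$, start $y_0$, number of passes $K$.
>
> 1. Set $r_1=\dots=r_m=0$ and $t=0$.
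> 2. For $k=1,\dots,K$, visit every $i\in\{1,\dots,m\}$ once. At each visit:
>    - set $t\leftarrow t+1$, $\ i_t=i$, and $v_t=T_i(y_{t-1})$;
>    - update $r_i\leftarrow(A_{k-1}r_i+a_kv_t)/A_k$;
>    - update $\displaystyle y_t=\frac{y_0+H_t\bar r-q\sum_{s\le t}w_sy_{s-1}}{1+H_t-qS_t}$.
> 3. Return $Y_K=y_{mK}$.

The order of the visits is arbitrary and may change between passes. It is chosen before the run, and coupled runs share it. With running sums, a step costs one component gradient and $O(d)$ operations.

**Blocks.** Memory can be reduced by grouping. Given $n$ functions and $b\le n$, let block $i$ be their convex combination with coefficients

$$
\pi_{ij}=b\cdot\operatorname{length}\Big(\big[\tfrac{i-1}b,\tfrac ib\big]\cap\big[\tfrac{j-1}n,\tfrac jn\big]\Big). \tag{5}
$$

Since $\sum_i\pi_{ij}=b/n$, the blocks have the same average as the original functions. A pass over them costs at most $2n$ gradients. Thus $O(\min\{m,\sqrt\kappa\})$ stored vectors suffice for the strongly convex rates below.

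## 3 Main Theoretical Results

### 3.1 Technical Assumptions

Matrix norms are operator norms.

**Assumption 1.** Each $G_i(x,\cdot)$ is $\mu$-strongly convex and $L$-smooth, and $\nabla_yG_i$ is $L$-Lipschitz in $x$. We take $\kappa=L/\mu\ge2$.

**Assumption 2.** Each $G_i$ is twice differentiable. The derivatives $\nabla_y^2G_i$ and $\nabla_x\nabla_yG_i$ are $\rho$- and $\tau$-Lipschitz in $(x,y)$.

**Assumption 3.** The gradient $\nabla f$ is $L_f$-Lipschitz, and $\|\nabla_yf\|\le M$.

These follow from the finite-sum assumptions of [1]. No bound on the gradient variance is needed.

### 3.2 Convergence Analysis for CIG

Write $E_t=1+\gamma S_t$ and $C_t=1+H_t-qS_t$. All our upper bounds come from the following inequality.

**Proposition 1.** *Run Algorithm 1 with arbitrary vectors $v_t$ in place of $T_{i_t}(y_{t-1})$. For every $t$ and every $c\in(\mathbb R^d)^m$,*

$$
C_t\|y_t-\bar c\|^2+R_t(c)\le\Psi_t(c),
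$$

*where $R_t(c)=\sum_iW_i\|c_i-r_i\|^2-H_t\|\bar c-\bar r\|^2\ge0$, with $W_i$ and $r_i$ taken after step $t$.*

The iterates are linear in $(y_0,v_1,v_2,\dots)$. Hence Proposition 1 also applies to the difference of two runs and to the derivative of a run. The proposition involves no function values, which is what makes this use possible.

Define $\epsilon_K=(1+A_K/\kappa)^{-1/2}$.

**Theorem 1 (Accelerated contraction).** *Under Assumption 1, for every order of visits, $Y_K(x,y^*(x))=y^*(x)$ and*

$$
\|Y_K(x,y_0)-Y_K(x',y_0')\|^2\le\epsilon_K^2\|y_0-y_0'\|^2+(1-\epsilon_K^2)\,\kappa^2\|x-x'\|^2 .
$$

*Moreover,*

$$
\epsilon_K\le2\exp\Big(-\frac K6\min\Big\{\frac1{\sqrt\kappa},\frac m\kappa\Big\}\Big).
$$

*In particular, for $\epsilon\le1/2$, we have $\epsilon_K\le\epsilon$ after $O((\kappa+m\sqrt\kappa)\log(1/\epsilon))$ component gradients.*

For large $\kappa$, small $\epsilon$ and high dimension, every deterministic algorithm needs $\Omega(m\sqrt\kappa\log(1/\epsilon))$ component gradients just to minimize [16]. So when $m\ge\sqrt\kappa$, contraction costs a deterministic solver only a constant factor.

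**Beyond gradients.** For fixed $x$, the proof uses only that each $T_i$ is $(1-\gamma)$-Lipschitz. CIG therefore finds the fixed point of any average of $m$ such maps with

$$
O\big((\gamma^{-1}+m\gamma^{-1/2})\log(1/\epsilon)\big)
$$

evaluations. Picard iteration needs order $m\gamma^{-1}\log(1/\epsilon)$, which is optimal at high accuracy for deterministic methods that see only the average [25]. Two special cases are useful in bilevel problems.

- For an inner constraint or convex regularizer $\psi$, use the maps $T_i\circ\operatorname{prox}_{\psi/L}$ and apply $\operatorname{prox}_{\psi/L}$ to the output.
- For an inner game with $\mu$-strongly monotone, $L$-Lipschitz operators $F_i$, use $T_i=\mathrm{id}-(\mu/L^2)F_i$ and $\gamma=1/(2\kappa^2)$.

### 3.3 Convergence Analysis for the Response Jacobian

Fix $y_0$, and let $\mathcal J_K(x)=\partial Y_K(x,y_0)/\partial x$ and $D=\|y_0-y^*(x)\|$. Let $L_{\mathcal J}=(1+\kappa)(\tau+\rho\kappa)/\mu$. This is the smoothness constant obtained for GD in [1, Proposition 1].

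**Theorem 2 (Accelerated unrolling).** *Under Assumptions 1 and 2, for every $K$ and every order of visits:*

1. *$\|\mathcal J_K(x)\|\le\kappa$;*
2. *$\mathcal J_K$ is $2L_{\mathcal J}$-Lipschitz;*
3. *$\displaystyle\|\mathcal J_K(x)-\mathcal J_*(x)\|\le\eta_K:=\epsilon_K\Big(\kappa+\frac{\tau+\rho\kappa}{\mu}\,D\sqrt{6\log(1/\epsilon_K)}\Big)$.*

These bounds are global and need no truncation or warm start. By the first item, the Jacobian error is at most $2\kappa$ after every pass, regardless of $\rho$, $\tau$ and $D$.

**Corollary 1.** *Suppose Assumptions 1–3 hold, and use CIG in (2). Let $\beta_K=L_f(1+\kappa)D\epsilon_K+M\eta_K$. Then $\|\widehat\nabla_{\rm ITD}-\nabla\Phi(x)\|\le\beta_K$. For every $\nu>0$,*

$$
\|\mathbb E\widehat\nabla_{\rm PD}-\nabla\Phi(x)\|\le\beta_K+2ML_{\mathcal J}\nu\sqrt p,
$$

$$
\mathbb E\|\widehat\nabla_{\rm PD}-\mathbb E\widehat\nabla_{\rm PD}\|^2\le2M^2\big((p+2)\kappa^2+L_{\mathcal J}^2\nu^2(p+4)^3\big).
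$$

Thus single-sample inner steps incur no batch-size error floor, and the number of passes does not depend on the radius $\nu$.

### 3.4 Stability Without Strong Convexity

Let $h=\frac1n\sum_j\ell_j$, where each $\ell_j:\mathbb R^d\to\mathbb R$ is convex and $L$-smooth. For $1\le K\le n$, form $m=K$ blocks $h_i$ by (5). Run CIG with $T_i=\mathrm{id}-\nabla h_i/L$ and $\gamma=0$ for $K$ passes. Return $\hat y=A_K^{-1}\sum_tw_ty_{t-1}$. This uses at most $2nK$ sample gradients.

**Theorem 3 (Accelerated rate with stability).** *The output $\hat y$ is $\sqrt2$-Lipschitz in $y_0$. For every minimizer $y^*$ of $h$,*

$$
h(\hat y)-h(y^*)\le\frac{24L\|y_0-y^*\|^2}{K^2}.
$$

*If all losses are $\Gamma$-Lipschitz, replacing one of them moves $\hat y$ by at most $5\Gamma K^2/(Ln)$. The method is therefore $5\Gamma^2K^2/(Ln)$-uniformly stable.*

This removes the logarithmic factors of [12] for unconstrained Euclidean problems, by a deterministic method. The method uses block gradients, whereas the reduction in [12] needs only gradients of $h$.

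### 3.5 A Matching Lower Bound

An *instance* is an $m$-tuple of $C^\infty$ functions $h_i$ on some $\mathbb R^d$, with Lipschitz Hessians and $\mu I\preceq\nabla^2h_i\preceq LI$. Let $y^*$ minimize their average.

An *oblivious method* with $N$ queries draws indices $i_1,\dots,i_N$ and real coefficients from a distribution that may depend on $m,\mu,L$, but not on the instance, its dimension or the start. Each query point, and the output $P(y_0)$, is a linear combination of $y_0$ and earlier gradients with these coefficients. This class contains GD, SGD, Nesterov's method, SVRG, Katyusha and CIG.

**Theorem 4 (Lower bound).** *Suppose an oblivious method with $N$ queries satisfies $\mathbb E\operatorname{Lip}(P)\le B$ on every instance.*

**(a)** *If $B\ge1$ and $\mathbb E\|P(y_0)-y^*\|\le\frac12\|y_0-y^*\|$ for all instances and all $y_0$, then*

$$
N\ge\max\Big\{\frac{\kappa}{32B^2},\ \frac{m\sqrt\kappa}{46B}\Big\}.
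$$

**(b)** *If $P(y^*)=y^*$ almost surely on every instance, then*

$$
B\ge\max\Big\{\Big(\frac{\kappa-1}{\kappa+1}\Big)^{N},\ \Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{4N/m}\Big\}.
$$

Theorem 1 and part (b) show that, for oblivious methods and $\epsilon\le 1/2$, an $\epsilon$-contraction fixing the minimizer costs

$$
\Theta\big((\kappa+m\sqrt\kappa)\log(1/\epsilon)\big)
$$

component gradients.

Part (a) does not assume contraction. For example, when $m=\kappa$, a method that halves the error with $\widetilde O(m)$ gradients has expected Lipschitz constant $\widetilde\Omega(\sqrt\kappa)$ on some instance. Taking $m=1$ shows that full-batch methods with bounded Lipschitz constant need $\Omega(\kappa)$ passes.

## 4 Conclusion

On finite sums, acceleration is compatible with contraction. CIG pays an additive $O(\kappa\log(1/\epsilon))$ component gradients over the deterministic cost of minimization. In return, it has the regularity that unrolled and path-difference hypergradients require.

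The lower bound concerns oblivious methods and global, dimension-free Lipschitz constants. It does not cover adaptive methods, or the weaker requirement that one fixed pair of runs contract in mean square. We also make no claim about the number of outer iterations.

## References

[1] D. Sow, K. Ji, Y. Liang. On the convergence theory for Hessian-free bilevel algorithms. NeurIPS, 2022. arXiv:2110.07004.

[2] A. Attia, T. Koren. Algorithmic instabilities of accelerated gradient descent. NeurIPS, 2021. arXiv:2102.02167.

[3] R. Grazzi, L. Franceschi, M. Pontil, S. Salzo. On the iteration complexity of hypergradient computation. ICML, 2020.

[4] K. Ji, J. Yang, Y. Liang. Bilevel optimization: convergence analysis and enhanced design. ICML, 2021.

[5] S. Mehmood, P. Ochs. Automatic differentiation of some first-order methods in parametric optimization. AISTATS, 2020.

[6] D. Scieur, Q. Bertrand, G. Gidel, F. Pedregosa. The curse of unrolling: rate of differentiating through optimization. NeurIPS, 2022. arXiv:2209.13271.

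[7] S. Mehmood, F. Knoll, P. Ochs. Understanding the curse of unrolling. arXiv:2602.19733, 2026.

[8] F. Iutzeler, E. Pauwels, S. Vaiter. Derivatives of stochastic gradient descent in parametric optimization. NeurIPS, 2024.

[9] K. Ji, Y. Liang. Lower bounds and accelerated algorithms for bilevel optimization. JMLR, 2023.

[10] M. Hardt, B. Recht, Y. Singer. Train faster, generalize better: stability of stochastic gradient descent. ICML, 2016.

[11] Y. Chen, C. Jin, B. Yu. Stability and convergence trade-off of iterative optimization algorithms. arXiv:1804.01619, 2018.

[12] A. Attia, T. Koren. Uniform stability for first-order empirical risk minimization. COLT, 2022. arXiv:2207.08257.

[13] L. Zhang, J. Yang, A. Karbasi, N. He. Optimal guarantees for algorithmic reproducibility and gradient complexity in convex optimization. NeurIPS, 2023. arXiv:2310.17759.

[14] R. Johnson, T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. NeurIPS, 2013.

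[15] Z. Allen-Zhu. Katyusha: the first direct acceleration of stochastic gradient methods. STOC, 2017.

[16] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[17] A. Mokhtari, M. Gürbüzbalaban, A. Ribeiro. Surpassing gradient descent provably: a cyclic incremental method with linear convergence rate. SIAM J. Optim., 2018.

[18] P. Giselsson, S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control, 2017.

[19] Y. Nesterov. Gradient methods for minimizing composite functions. Math. Program., 2013.

[20] B. Hassibi, A. H. Sayed, T. Kailath. Linear estimation in Krein spaces, I and II. IEEE Trans. Automat. Control, 1996.

[21] Y. Arjevani, O. Shamir. Dimension-free iteration complexity of finite sum optimization problems. NeurIPS, 2016.

[22] Y. Drori, M. Teboulle. Performance of first-order methods for smooth convex minimization: a novel approach. Math. Program., 2014.

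[23] L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim., 2016.

[24] L. Lessard, P. Seiler. Direct synthesis of iterative algorithms with bounds on achievable worst-case convergence rate. ACC, 2020.

[25] J. Park, E. K. Ryu. Exact optimal accelerated complexity for fixed-point iterations. ICML, 2022.

---

# Supplementary Material

## A Supporting Technical Lemmas

**Lemma 1.** *For every $t\ge0$, we have $C_t\ge E_t/2\ge w_{t+1}$. If $m$ divides $t$, then $C_t=E_t$.*

*Proof.* We have $C_t=E_t-(S_t-H_t)$. Between passes all $W_i$ are equal, so $S_t=H_t$. After a fraction $\sigma\in(0,1)$ of pass $k$,

$$
S_t=\sigma A_k+(1-\sigma)A_{k-1},\qquad H_t=\frac{A_kA_{k-1}}{\sigma A_{k-1}+(1-\sigma)A_k}.
$$

The first condition in (4) then gives

$$
S_t-H_t=\frac{\sigma(1-\sigma)a_k^2}{\sigma A_{k-1}+(1-\sigma)A_k}\le\frac{a_k^2}{A_k}\le\frac{1+\gamma A_{k-1}}2\le\frac{E_t}2 .
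$$

If step $t+1$ lies in pass $k$, then $S_t\ge A_{k-1}$. The second condition in (4) gives $w_{t+1}=a_k/m\le E_t/2$. ∎

**Lemma 2.** *If $\gamma>0$ and $\theta=\min\{\sqrt\gamma,m\gamma\}$, then $1+\gamma A_k\ge\cosh^2(k\theta/6)$. If $\gamma=0$ and $k\le m$, then $k^2/8\le A_k\le k^2/2$.*

*Proof.* In each pass, one of the conditions in (4) is tight.

Let $\gamma>0$, and write $\gamma A_k=\sinh^2\phi_k$ with $\phi_k\ge0$. Since $\phi_k\ge\phi_{k-1}$,

$$
\sinh(\phi_k-\phi_{k-1})=\frac{\gamma a_k}{\sinh(\phi_k+\phi_{k-1})}\ge\frac{\gamma a_k}{2\sinh\phi_k\cosh\phi_{k-1}}.
$$

If the first condition is tight, the right side equals $\sqrt{\gamma/8}$. If the second is tight, it is at least $m\gamma/(4\sqrt\omega)$, where $\omega=\cosh^2\phi_k/\cosh^2\phi_{k-1}$. The first condition implies $2(\omega-1)^2\le\omega$, so $\omega\le2$. In both cases, using $\theta\le1$,

$$
\sinh(\phi_k-\phi_{k-1})\ge\frac{\theta}{4\sqrt2}\ge\sinh(\theta/6).
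$$

Hence $\phi_k\ge k\theta/6$.

Now let $\gamma=0$. The increment $\sqrt{A_k}-\sqrt{A_{k-1}}$ lies between $a_k/(2\sqrt{A_k})$ and $a_k/\sqrt{A_k}$. It is therefore at most $1/\sqrt2$, and at least $1/\sqrt8$ when the first condition is tight. When the second is tight, $a_k=m/2\ge(2k-1)/8$. Both bounds follow by induction. ∎

### A.1 Proof of Proposition 1

The vector $r_i$ is the weighted mean of the responses of component $i$. Hence

$$
\sum_{s\le t}w_s\|v_s-c_{i_s}\|^2=\sum_iW_i\|c_i-r_i\|^2+\text{const},
$$

where the constant does not depend on $c$.

By Cauchy–Schwarz, $R_t\ge0$. For each prescribed value of $\bar c$, some $c$ has $R_t(c)=0$. If all $W_i>0$, take $c_i-r_i$ proportional to $1/W_i$. Otherwise, put the whole discrepancy on an index with $W_i=0$.

The function $\Psi_t-R_t$ depends only on $\bar c$. Up to a constant it equals

$$
\|\bar c-y_0\|^2+H_t\|\bar c-\bar r\|^2-q\sum_{s\le t}w_s\|\bar c-y_{s-1}\|^2 .
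$$

Its leading coefficient is $C_t>0$, and its minimizer is $y_t$. Therefore

$$
\Psi_t(c)=R_t(c)+C_t\|\bar c-y_t\|^2+\psi_t,\qquad \psi_t=\min\Psi_t .
$$

It remains to show that $\psi_t\ge0$. We have $\psi_0=0$. By Lemma 1,

$$
\Psi_{t+1}(c)\ge\Psi_t(c)-qw_{t+1}\|y_t-\bar c\|^2\ge\psi_t+(C_t-qw_{t+1})\|y_t-\bar c\|^2\ge\psi_t .
$$

So $\psi_{t+1}\ge\psi_t$, which completes the proof. ∎

**Lemma 3.** *In the setting of Proposition 1, suppose $\|v_s-c_{i_s}\|\le q\|y_{s-1}-\bar c\|+\gamma b_s$ for all $s$. Then*

$$
C_t\|y_t-\bar c\|^2\le\|y_0-\bar c\|^2+\sum_{s\le t}(E_s-E_{s-1})\,b_s^2 .
$$

*Proof.* Since $q+\gamma=1$, convexity of the square gives $\|v_s-c_{i_s}\|^2\le q\|y_{s-1}-\bar c\|^2+\gamma b_s^2$. Substitute this into (3), and use Proposition 1 and $\gamma w_s=E_s-E_{s-1}$. ∎

## B Proofs for Strongly Convex Inner Problems

Let $N=mK$, so that $C_N=E_N=\epsilon_K^{-2}$. The map $T_i(x,y)$ is $q$-Lipschitz in $y$ and $1$-Lipschitz in $x$.

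### B.1 Proof of Theorem 1

Apply Lemma 3 with $c_i=T_i(x,y^*(x))$ and $b_s=0$. This gives

$$
C_t\|y_t-y^*(x)\|^2\le\|y_0-y^*(x)\|^2, \tag{6}
$$

so $y^*(x)$ is a fixed point.

Two runs with the same order satisfy $\|v_s-v_s'\|\le q\|y_{s-1}-y_{s-1}'\|+\|x-x'\|$. Apply Lemma 3 to their difference, with $c=0$ and $b_s=\kappa\|x-x'\|$:

$$
C_t\|y_t-y_t'\|^2\le\|y_0-y_0'\|^2+(E_t-1)\kappa^2\|x-x'\|^2. \tag{7}
$$

At $t=N$ this is the claimed inequality. Lemma 2 gives the bound on $\epsilon_K$. ∎

### B.2 Proof of Theorem 2

**Item 1** follows from Theorem 1. By (7) and Lemma 1, every intermediate iterate is also $\sqrt2\kappa$-Lipschitz in $x$.

Fix a unit vector $e\in\mathbb R^p$, and let a dot denote the derivative in $x$ along $e$. The derivatives follow the linear recursion of Algorithm 1, with $\dot y_0=0$ and

$$
\dot v_t=\partial_yT_{i_t}(x,y_{t-1})\,\dot y_{t-1}+\partial_xT_{i_t}(x,y_{t-1})\,e. \tag{8}
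$$

**Item 2.** Compare (8) at $x$ and $x'$. The arguments of the derivatives of $T_{i_t}$ differ by at most $(1+\sqrt2\kappa)\|x-x'\|$, and $\|\dot y'_{t-1}\|\le\sqrt2\kappa$. Hence

$$
\|\dot v_t-\dot v_t'\|\le q\|\dot y_{t-1}-\dot y_{t-1}'\|+\frac{(\tau+\sqrt2\rho\kappa)(1+\sqrt2\kappa)}L\|x-x'\|.
$$

Lemma 3 applies with $c=0$ and $b_t=2L_{\mathcal J}\|x-x'\|$. It gives $\|\dot y_N-\dot y_N'\|\le2L_{\mathcal J}\|x-x'\|$.

**Item 3.** Let $c_i$ be the derivative of $x\mapsto T_i(x,y^*(x))$ along $e$. Then $\bar c=\mathcal J_*e$, and $\|\bar c\|\le\kappa$ by the implicit function theorem. From (8),

$$
\|\dot v_t-c_{i_t}\|\le q\|\dot y_{t-1}-\bar c\|+\frac{\tau+\rho\kappa}L\|y_{t-1}-y^*(x)\|.
$$

Put $Z=(\tau+\rho\kappa)D/\mu$. By (6) and Lemma 1, Lemma 3 applies with $b_t^2=2Z^2/E_{t-1}$. Lemma 1 also gives $E_t\le\frac32E_{t-1}$, so

$$
\sum_{t\le N}\frac{E_t-E_{t-1}}{E_{t-1}}\le\frac32\sum_{t\le N}\frac{E_t-E_{t-1}}{E_t}\le\frac32\log E_N .
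$$

Therefore $E_N\|(\mathcal J_K-\mathcal J_*)e\|^2\le\kappa^2+3Z^2\log E_N$. Substituting $E_N=\epsilon_K^{-2}$ proves the claim. ∎

### B.3 Proof of Corollary 1

The ITD bound follows from $\|Y_K-y^*\|\le\epsilon_KD$, from $\|\mathcal J_*\|\le\kappa$, and from item 3.

Let $g=\nabla_yf(x,Y_K(x))$. By Gaussian integration by parts, the second term of $\widehat\nabla_{\rm PD}$ has mean $\mathbb E[\mathcal J_K(x+\nu u)]^\top g$. By item 2, this is within $2ML_{\mathcal J}\nu\sqrt p$ of $\mathcal J_K(x)^\top g$.

The same term equals $\langle\mathcal J_K^\top g,u\rangle u$ plus a remainder of norm at most $ML_{\mathcal J}\nu\|u\|^3$. The variance bound follows from $\mathbb E\|\langle a,u\rangle u\|^2=(p+2)\|a\|^2$ and $\mathbb E\|u\|^6\le(p+4)^3$. ∎

## C Proof of Theorem 3

Here $q=1$, each $T_i$ is nonexpansive, and $C_t\ge1/2$. Proposition 1, applied to the difference of two runs, shows that every $y_t$ is $\sqrt2$-Lipschitz in $y_0$. The same holds for $\hat y$.

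Write $S=A_K$. By Lemma 2, $K^2/8\le S\le K^2/2$. Each block receives total weight $S/m$.

**Convergence.** Let $D=\|y_0-y^*\|$ and

$$
\varphi_i(y)=h_i(y)-h_i(y^*)-\langle\nabla h_i(y^*),y-y^*\rangle .
$$

Each $\varphi_i$ is convex and $L$-smooth, with minimum $0$ at $y^*$. Their average is $h-h(y^*)$. We use the standard inequalities

$$
\|\nabla\varphi_i(y)\|^2\le2L\varphi_i(y),\qquad
\langle\nabla\varphi_i(y),y-y^*\rangle\ge\varphi_i(y)+\tfrac1{2L}\|\nabla\varphi_i(y)\|^2 .
$$

With $c_i=T_i(y^*)$, the second gives $\|T_i(y)-c_i\|^2\le\|y-y^*\|^2-\frac2L\varphi_i(y)$.

For an $m$-tuple $z$, write $\operatorname{Var}(z)=\frac1m\sum_i\|z_i-\bar z\|^2$. Let $Q=\frac1S\sum_tw_t\varphi_{i_t}(y_{t-1})$. At the final step, $R_t(c)=S\operatorname{Var}(r-c)$. So Proposition 1 yields

$$
\operatorname{Var}(r-c)+2Q/L\le D^2/S. \tag{9}
$$

Let $z_i$ be the weighted mean of the points at which block $i$ was queried. Let $g_i$ be the weighted mean of $\nabla\varphi_i$ at those points. Then $\bar z=\hat y$ and $z_i-y^*=(r_i-c_i)+g_i/L$. Jensen's inequality gives

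$$
\frac1m\sum_i\|g_i\|^2\le2LQ,\qquad \frac1m\sum_i\varphi_i(z_i)\le Q .
$$

By (9), $\operatorname{Var}(z)\le2\operatorname{Var}(r-c)+4Q/L\le2D^2/S$.

Smoothness and the first standard inequality give $\varphi_i(\hat y)\le2\varphi_i(z_i)+L\|\hat y-z_i\|^2$. Averaging over $i$,

$$
h(\hat y)-h(y^*)\le2Q+L\operatorname{Var}(z)\le\frac{3LD^2}S\le\frac{24LD^2}{K^2}.
$$

**Stability.** Suppose loss $j$ is replaced. The two runs satisfy $\|v_t-v_t'\|\le\|y_{t-1}-y_{t-1}'\|+\xi_{i_t}$, where $\xi_i=2\Gamma\pi_{ij}/L$. Put $V=\Gamma K^2/(Ln)$. Then

$$
\max_i\xi_i\le\frac{2\Gamma K}{Ln}\le2V,\qquad \sum_tw_t\xi_{i_t}=\frac{2\Gamma S}{Ln}\le V .
$$

Let $\Delta=\max_t\|y_t-y_t'\|$. Proposition 1 with $c=0$ gives

$$
\tfrac12\Delta^2\le\sum_tw_t\,(2\Delta\xi_{i_t}+\xi_{i_t}^2)\le2V\Delta+2V^2 .
$$

Hence $\|\hat y-\hat y'\|\le\Delta\le5V$. ∎

## D Proof of Theorem 4

In this section, put

$$
U_i=\mathrm{id}-\frac2{L+\mu}\nabla h_i,\qquad\lambda=\frac{\kappa-1}{\kappa+1},\qquad\delta=1-\lambda^2=\frac{4\kappa}{(\kappa+1)^2}\le\frac4\kappa .
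$$

The Hessian bounds say exactly that the symmetric Jacobian of $U_i$ has norm at most $\lambda$. Call an instance *strict* if its Hessian spectra lie in a compact subset of $(\mu,L)$.

Denote the query points by $z_1,\dots,z_N$, the responses by $v_t=U_{i_t}(z_t)$, and the output by $z_{N+1}$. Each $z_t$ is a linear form in $y_0,v_1,\dots,v_{t-1}$.

### D.1 Fixing the Randomness

Work in dimension $d=N+1$. Choose a countable family of instances that is dense for locally uniform convergence of gradients. The output and the minimizer are continuous in this topology.

Under either hypothesis, $P(y^*)=y^*$ almost surely on each instance. By density, almost every draw of the method is *exact*, meaning that it fixes the minimizer of every instance in dimension $d$.

For a given draw, let $B_*$ be the supremum of $\operatorname{Lip}(P)$ over these instances. It equals the supremum over the countable family. On a direct sum of instances the method acts blockwise, so its Lipschitz constant is the maximum over the blocks. Apply the hypothesis to finite direct sums and use monotone convergence. This gives

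$$
\mathbb EB_*\le B. \tag{10}
$$

Fix an exact draw with $B_*<\infty$. If some component is never queried, adding a linear term to it can make any $y_0$ the minimizer. Then $P$ is the identity. So if $N<m$, the hypothesis of (a) fails and the conclusion of (b) holds. From now on, assume $N\ge m$.

### D.2 Realizing Runs by Instances

We run the method symbolically. Each component keeps a list of pairs (point, response), whose entries are linear forms in some variables. If the queried form is already on that component's list, its response is reused. Otherwise the response is a fresh variable, and the pair is added to the list. We use two initializations.

- **Free run.** The only initial variable is $y_0$, and the lists are empty.
- **Anchored run.** The initial variables are $c_1,\dots,c_m$. We set $y_0=\bar c$, and list $i$ starts with $(\bar c,c_i)$.

**Lemma 4.** *For either run, there is a nonempty open set of values of the variables in $\mathbb R^d$ with the following property. The points on each list are distinct, and some strict instance interpolates all the lists.**Proof.* At every stage the property is open. Indeed, take disjoint smooth bumps equal to $1$ near the points of a list. A small change of the values is matched by adding these bumps, multiplied by small linear functions, to $h_i$. This preserves strictness.

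The property holds initially for constant maps $U_i$. When a new point is added, its form differs from the other forms on its list. The current open set therefore contains values at which this point is distinct from them. Assign to the fresh variable the response of the interpolating instance. The property then holds at the next stage. ∎

Delete every query whose response is reused in the free run. This does not change $P$, and it leaves at most $N$ queries. All bounds below are monotone in their number, so we continue to write $N$.

**Lemma 5.** *Let a strict instance, an index $i$, and a point $z$ be given. The Hessian of $h_i$ at $z$ can be changed to any symmetric matrix with spectrum in $(\mu,L)$. The change preserves strictness and $\nabla h_i(z)$, and is supported in an arbitrarily small ball around $z$.*

*Proof.* Let $X$ be the target matrix. Take a smooth $\chi_0:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. For large $j$, set $\chi(y)=\chi_0(j^{-1}\log(j\|y-z\|))$, with $\chi(z)=1$. Add to $h_i$ the function

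$$
\tfrac12\chi(y)\,(y-z)^\top\big(X-\nabla^2h_i(z)\big)(y-z).
$$

Its support has radius at most $1/j$. Also $\|y-z\|^k\|\nabla^k\chi(y)\|=O(1/j)$ for $k=1,2$. On the support, the new Hessian is therefore $(1-\chi)\nabla^2h_i(z)+\chi X+o(1)$, uniformly as $j\to\infty$. For large $j$ the instance remains strict. ∎

### D.3 Extracting Weights

**Lemma 6.** *For every $b>B_*$, there are $w_1,\dots,w_N\ge0$ such that, for all real $y_0,v_1,\dots,v_N$,*

$$
z_{N+1}^2\le b^2y_0^2+\sum_{t\le N}w_t\,(v_t^2-\lambda^2z_t^2). \tag{11}
$$

*Proof.* By Lemma 4, some strict instance has a run in which the queries to each component are distinct. By Lemma 5, we can prescribe the Jacobians $X_t$ of $U_{i_t}$ at these queries, without changing the run. Any symmetric matrices with $\|X_t\|<\lambda$ are allowed.

A directional derivative of the output in $y_0$ follows the method's linear recursion with $v_t=X_tz_t$. So this recursion satisfies $\|z_{N+1}\|\le B_*\|y_0\|$. By continuity, this also holds for $\|X_t\|\le\lambda$.

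Whenever $\|v_t\|\le\lambda\|z_t\|$, a scaled reflection of norm at most $\lambda$ maps $z_t$ to $v_t$. Hence, for vectors in $\mathbb R^d$,

$$
\|v_t\|\le\lambda\|z_t\|\ \text{ for all }t\quad\Longrightarrow\quad\|z_{N+1}\|\le B_*\|y_0\|. \tag{12}
$$

Consider the $N+1$ numbers

$$
\lambda^2\|z_t\|^2-\|v_t\|^2\quad(t\le N),\qquad \|z_{N+1}\|^2-b^2\|y_0\|^2 .
$$

They are linear in the Gram matrix of $(y_0,v_1,\dots,v_N)$. Every positive semidefinite matrix of this size is a Gram matrix in $\mathbb R^d$. Those of trace one thus have a compact convex image in $\mathbb R^{N+1}$.

This image misses the nonnegative orthant. Otherwise (12) forces $y_0=0$, and then all $v_t=0$ by induction, contradicting trace one.

Strict separation gives nonnegative multipliers whose combination is strictly negative on the image. By compactness, the last multiplier may be taken positive. Normalize it to one and restrict to rank-one Gram matrices to obtain (11). ∎

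### D.4 Exactness Forces Balanced Weights

Call query $t$ *central* if its form in the anchored run is $\bar c$. Its response there is $c_{i_t}$.

An instance that interpolates the anchored lists has minimizer $\bar c$, since $\frac1m\sum_iU_i(\bar c)=\bar c$. By exactness and Lemma 4, the output equals $\bar c$ on an open set of values. So it equals $\bar c$ as a linear form.

Given real numbers $c_i$, assign the fresh variables successively by $v_t=\lambda^2z_t$. Call the result the *stationary run of $c$*. In this run:

- the start, the output, and every central query equal $\bar c$;
- every noncentral query has $v_t=\lambda^2z_t$, so its term in (11) is nonpositive.

We may also *truncate* this run by setting all responses after some time to zero. The terms of (11) after that time are then nonpositive.

Let $S_t$ now be the sum of $w_s$ over central $s\le t$, and put $F_t=b^2+\delta S_t$. We derive four estimates.

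**Final value.** The stationary run of $c=(1,\dots,1)$ gives

$$
1\le F_N. \tag{13}
$$

**One query.** If $t$ is central, truncate the same run after time $t-1$. Then (11) gives $\lambda^2w_t\le F_{t-1}$. For every $t$, it follows that

$$
S_t-S_{t-1}\le F_t,\qquad F_t\le\lambda^{-2}F_{t-1}. \tag{14}
$$

**Half a pass.** Let $\xi\in[-1,1]^m$ have mean zero, and let $\alpha\in\mathbb R$. Truncate the stationary run of $c_i=1+\alpha\xi_i$ after time $t$. With $\Xi_t=\sum_{s\le t,\ s\text{ central}}w_s\xi_{i_s}$, inequality (11) gives

$$
0\le F_t+2\alpha\,\Xi_t+\alpha^2S_t .
$$

Since $\alpha$ is arbitrary, $|\Xi_t|\le\sqrt{S_tF_t}$.

Suppose $0\le t'-t\le m/2$. At most half of the components are queried during $(t,t']$. Choose $\xi$ equal to $1$ on those components and constant on the others, with mean zero. Then $S_{t'}-S_t=\Xi_{t'}-\Xi_t$, so

$$
S_{t'}-S_t\le\sqrt{S_tF_t}+\sqrt{S_{t'}F_{t'}}. \tag{15}
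$$

**Progress.** Consider the instance $U_i(y)=\lambda^2y$, whose minimizer is $0$. On it, $P(y_0)=\zeta y_0$ for some scalar $\zeta$. Let $z_t'$ be its scalar queries from $y_0=1$.

Subtract this run from the stationary run of $(1,\dots,1)$ and apply (11). The start is zero, and the noncentral terms are again nonpositive. A central term is $w_t$ times

$$
(1-\lambda^2z_t')^2-\lambda^2(1-z_t')^2=\delta\,(1-\lambda^2z_t'^2)\le\delta .
$$

Therefore

$$
(1-\zeta)^2\le\delta S_N. \tag{16}
$$

### D.5 Completing the Proof

For $m\ge2$, divide the queries into consecutive windows of length at most $\lfloor m/2\rfloor$. Since $N\ge m$ and $\lfloor m/2\rfloor\ge m/3$, at most $4N/m$ windows are needed. Here $N$ is the original query budget.

**Part (b).** We have $F_0=b^2$. By (13) and (14), $b\ge\lambda^N$.

Multiply (15) by $\delta$ and use $\delta S_t\le F_t$. This gives $F_{t'}-F_t\le\sqrt\delta\,(F_t+F_{t'})$. So across one window,

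$$
\frac{F_{t'}}{F_t}\le\frac{1+\sqrt\delta}{1-\sqrt\delta}=\Big(\frac{\sqrt\kappa+1}{\sqrt\kappa-1}\Big)^2 .
$$

Together with (13), this proves the second lower bound for $b$. When $m=1$, the second bound follows from the first. Let $b\downarrow B_*$ and use (10).

**Part (a).** Summing (14) gives $S_N\le NF_N$. Summing (15) over the windows gives $S_N\le(8N/m)\sqrt{S_NF_N}$. Hence

$$
S_N\le\Lambda\,(b^2+\delta S_N),\qquad\Lambda=\min\{N,\ 64N^2/m^2\}.
$$

This also holds for $m=1$, where $\Lambda=N$.

If $\delta\Lambda>1/2$, then $\Lambda>\kappa/8$. Otherwise $S_N\le2\Lambda b^2$. By (16), and letting $b\downarrow B_*$,

$$
|1-\zeta|\le B_*\sqrt{2\delta\Lambda}.
$$

The accuracy assumption gives $\mathbb E|\zeta|\le1/2$. Taking expectations and using (10), we obtain $1/2\le B\sqrt{2\delta\Lambda}$.

In both cases $\Lambda\ge\kappa/(32B^2)$. Therefore $N\ge\kappa/(32B^2)$ and $N\ge m\sqrt\kappa/(46B)$. ∎
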